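# Nonlinear Sharp Minima under Almost Every Lipschitz Perturbation on Compact Metric Spaces

Claude

*Autonomous unpublished manuscript*

Let $\beta$ be a continuous gauge with $\beta(t)/t$ nondecreasing. We ask whether one random Lipschitz perturbation $g$, chosen without knowledge of the lower semicontinuous function $f$, can make the local minimizers of $f+g$ almost surely $\beta$-sharp. On a compact subset of $\mathbb R^n$ containing a bi-Lipschitz arc, this is possible if and only if $\int_0^1(\beta(t)/t)^{2/3}\,dt/t<\infty$. The same test decides whether almost every Lipschitz function, in the sense of prevalence, has a $\beta$-sharp global minimizer. On the ultrametric Cantor space the exact exponent is $1$. The exponent $1/2$ suffices on every compact doubling space and is exact on a Laakso space.

*Keywords:* Sharp minimum, gauge function, Lipschitz perturbation, prevalence, variational principle.

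*2020 Mathematics Subject Classification:* 49J52, 90C31, 28C20, 30L99.

## 1. Introduction

Ngai and Théra [15] study minimizers on metric spaces that are sharp with respect to a gauge $\beta$, and their behaviour when the objective $f$ is replaced by $f+g$, with $g$ in the Banach space of Lipschitz functions. Their concern is to recognize sharpness and its persistence. We ask how much sharpness such a perturbation creates: *for which gauges does almost every Lipschitz perturbation of an arbitrary objective have $\beta$-sharp minimizers?*

If $g$ may depend on $f$, Ekeland's principle [9] produces linear growth, and linear growth survives small Lipschitz perturbations (see [7]). On a compact space it therefore holds for an open dense set of perturbations. Porosity results for well-posedness are found in [6].

Less is known when $g$ is drawn at random. In $\mathbb R^n$, Alexandrov's theorem gives quadratic growth for almost every linear perturbation; see [4, Proposition 8] for compact convex sets and [8] for the semi-algebraic theory. The example $f=\|\cdot\|^2$ shows that linear perturbations cannot give more. Infinite-dimensional families of perturbations have been used in ergodic optimization to obtain prevalent uniqueness and periodicity of maximizing measures [3, 10, 11]. In discrete optimization, the isolation lemma [14, 2] separates the best solution from the second best. We know of no earlier work that determines the best growth obtainable from random Lipschitz perturbations.

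The answer is an integral test. For a continuous gauge with $\gamma(t):=\beta(t)/t$ nondecreasing, put
$$I_\theta(\beta):=\int_0^1\gamma(t)^\theta\,\frac{dt}{t}.$$
Our first purpose is to construct, when the appropriate integral converges, one random perturbation that works for every $f$ and at all local minimizers. Our second is to show that, when it diverges, every random perturbation fails for some $f$, almost surely and at all local minimizers. The outcome is as follows.

| Compact space | Exact condition | For $\beta(t)=t/\log^p(e+1/t)$ |
|---|---|---|
| Ultrametric Cantor space | $I_1(\beta)<\infty$ | $p>1$ |
| Subset of $\mathbb R^n$ containing a bi-Lipschitz arc | $I_{2/3}(\beta)<\infty$ | $p>3/2$ |
| Laakso space of Section 3 | $I_{1/2}(\beta)<\infty$ | $p>2$ |

The last condition is sufficient on every compact doubling space. The exponents have a simple origin. Noise of slope $a_k$ at scale $2^{-k}$ leaves a near tie at that scale with probability of order $\gamma(2^{-k})/a_k$. The three geometries allow, respectively, the budgets $\sup a_k<\infty$, $\sum a_k^2<\infty$ and $\sum a_k<\infty$. The difficulty is to control the budget *at the minimizer*, a point that depends on the noise.

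We now fix the notation. Throughout, $(\mathbb X,\mathbf d)$ is a compact metric space, and $\mathcal L_{\mathbb X}$ is the space of Lipschitz functions with norm $|g(x_0)|+\operatorname{Lip}g$. An *objective* is a proper lower semicontinuous function $\mathbb X\to\mathbb R\cup\{+\infty\}$. Its local minimizers are understood to lie in its domain. A *gauge* is a continuous function $\beta:\mathbb R_+\to\mathbb R_+$, vanishing only at $0$, with $\gamma$ nondecreasing. By monotonicity, for any $c>0$ and $q>1$,
$$I_\theta(\beta)<\infty\iff\sum_k\gamma(cq^{-k})^\theta<\infty .$$

A point $\bar x$ is a *$\beta$-sharp minimizer* of $u$ if, for some $\tau>0$,
$$\tau\beta(\mathbf d(x,\bar x))\le u(x)-u(\bar x)\quad\text{for all $x$ near }\bar x. \tag{1}$$
It is *$\beta$-weak sharp* [15] if, for some $r>0$, it belongs to the set $S$ of minimizers of $u$ over $\mathbb B[\bar x,r]$ and (1) holds with $\mathbf d(x,S)$ in place of $\mathbf d(x,\bar x)$. The two notions agree at strict local minimizers.

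A *random perturbation* is a Borel random element of $C(\mathbb X)$ whose values are Lipschitz. We call it *compact* if its values lie in a norm-compact subset of $\mathcal L_{\mathbb X}$. A Borel set $\mathcal A\subset\mathcal L_{\mathbb X}$ is *prevalent* [5, 12] if some compact random perturbation $G$ satisfies $\mathbb P(f+G\in\mathcal A)=1$ for every $f\in\mathcal L_{\mathbb X}$.

The Cantor space is $\Sigma=\{-1,1\}^{\mathbb N}$, with $\mathbf d(\sigma,\sigma')=2^{-n}$ when $n\ge1$ is the first index of disagreement. The letter $C$ denotes absolute constants, and $s_+=\max\{s,0\}$.

## 2. Perturbations that create sharp minimizers

**Definition 2.1.** The space $\mathbb X$ has property $(S_\beta)$ if there is a compact random perturbation $G$ such that, for every objective $f$, almost surely $f+G$ has a unique global minimizer and all its local minimizers are $\beta$-sharp.

Write $S_\eta(u)=\{x:u(x)\le\min u+\eta\}$. We begin with a continuous form of the isolation lemma [14, 2].

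**Lemma 2.2.** *Let $u$ be an objective, let $\phi:\mathbb X\to[-1,1]$ be continuous, and let $\xi$ be uniform on $[-1,1]$. For $\rho,\eta,\delta>0$, the probability that $S_\eta(u+\rho\xi\phi)$ contains points $x,y$ with $\phi(x)-\phi(y)\ge\delta$ is at most $8\eta/(\rho\delta^2)$.*

**Proof.** The function $v(\lambda)=\min(u+\lambda\phi)$ is concave and $1$-Lipschitz. Hence $2v(\lambda)-v(\lambda+h)-v(\lambda-h)$ is nonnegative, and its integral over $\mathbb R$ is at most $2h^2$. If such $x,y$ exist for $u+\lambda\phi$, then
$$v(\lambda+h)\le v(\lambda)+\eta+h\phi(y),\qquad v(\lambda-h)\le v(\lambda)+\eta-h\phi(x).$$
For $h=4\eta/\delta$ the integrand is then at least $2\eta$. These $\lambda$ thus form a set of measure at most $16\eta/\delta^2$. □

Put $\eta_k=\beta(2^{-k})$. We say that $u$ has a *tie at scale $k$* if $S_{\eta_k}(u)$ contains points with
$$2^{-k-2}\le\mathbf d(x,y)\le2^{-k-1}. \tag{2}$$
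For fixed $f$, the set of $g\in C(\mathbb X)$ for which $f+g$ has such a tie is closed, by compactness.

**Lemma 2.3.** *Suppose that $G$ is a compact random perturbation such that, for every objective $f$, almost surely $f+G$ has ties at only finitely many scales. Then $(S_\beta)$ holds.*

**Proof.** Let $(z_j)$ be dense in $\mathbb X$. Add to $G$ the sum $\sum_j2^{-j}\xi_j\mathbf d(\cdot,z_j)$, where the $\xi_j$ are independent, uniform on $[-1,1]$ and independent of $G$. Conditioning on the $\xi_j$ shows that the hypothesis is preserved. Lemma 2.2, with $\eta\to0$, shows that almost surely all global minimizers have the same distance to each $z_j$. So the global minimizer $\bar x$ of $u=f+G$ is unique.

If (2) holds for $x$ and $\bar x$ at a scale without ties, then $u(x)-u(\bar x)>\eta_k\ge\beta(\mathbf d(x,\bar x))$. Hence $\bar x$ is $\beta$-sharp.

Apply this to $f$ plus the indicator of $\mathbb B[z_j,q]$, for the countably many balls with rational radius that meet $\operatorname{Dom}f$. Every local minimizer of $f+G$ minimizes it over one of these balls and lies in its interior. □

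The next lemma is a one-sided, periodic variant of the square-summability criterion of Weiss and Zygmund [18]. One-sidedness matters because only upper bounds on second differences pass to a minimum of functions. Write $\Delta_hV=V(\cdot+h)+V(\cdot-h)-2V$.

**Lemma 2.4.** *Let $V$ be Lipschitz and $1$-periodic, and suppose that $\Delta_{2^{-l}}V\le2^{-l}\Omega_l$ for all $l\ge1$. Then $\int_0^1|V'|^2\le\frac54\sum_l\Omega_l^2$.*

**Proof.** Norms are those of $L^2(0,1)$. Set $N_l=4^l\|\Delta_{2^{-l}}V\|^2$, so that $N_0=0$. For $h=2^{-l}$, the function $\varphi=h\Omega_l-\Delta_hV$ is nonnegative and satisfies
$$\varphi(\cdot+h)+2\varphi+\varphi(\cdot-h)=4h\Omega_l-\Delta_{2h}V .$$
The left side has squared norm at least $6\|\varphi\|^2$. Since second differences have mean zero, we get $6(\Omega_l^2+N_l)\le16\Omega_l^2+4N_{l-1}$. Summation gives $\sum N_l\le5\sum\Omega_l^2$.

Let $V_h=(V(\cdot+h)-V)/h$. Then $V_{2h}=\frac12(V_h+V_h(\cdot+h))$, so the parallelogram law gives $\|V_h\|^2-\|V_{2h}\|^2=N_l/4$. Finally, $V_1=0$ and $V_h\to V'$ in $L^2$. □

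For continuous $p:\mathbb X\to[0,1]$, define a *$p$-tie* as above, with $|p(x)-p(y)|$ in place of $\mathbf d(x,y)$ in (2).

**Lemma 2.5.** *Let $J\subset\mathbb N$ be finite and nonempty, let $0<L\le1$, and put $a_k=\gamma(2^{-k})^{1/3}$ and $A^2=\sum_{k\in J}a_k^2$. There is a random $L$-Lipschitz function $\Gamma$ on $[0,1]$, with $\Gamma(0)=0$ and only finitely many realizations, such that for every objective $u$ and every continuous $p:\mathbb X\to[0,1]$,*
$$\mathbb P\big(u+\Gamma\circ p\text{ has a $p$-tie at some scale }k\in J\big)\le CA^2/L^2 .$$

**Proof.** Take independent variables $\xi_k,\xi_k'$ uniform on $[-1,1]$ and $t$ uniform on $[0,1]$. Set
$$g(s)=\sum_{k\in J}a_k2^{-k}\big(\xi_k\cos(2\pi2^ks)+\xi_k'\sin(2\pi2^ks)\big),\qquad u_t=u+g(p(\cdot)+t).$$
Suppose that two points satisfy (2) for $p$. Then the cosine or the sine of $2\pi2^k(p+t)$ differs between them by at least $1$. By Lemma 2.2, the probability that $S_{2\eta_k}(u_t)$ contains such a pair is at most
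$$32\cdot2^k\eta_k/a_k=32a_k^2. \tag{3}$$

The Lipschitz constant of $g$ may far exceed $L$. We show that this is unlikely to be felt at the minimizer. For $h>0$ we have $|\Delta_hg|\le h\Omega(h)$, where
$$\Omega(h)=C\sum_{k\in J}a_k\min\{2^kh,(2^kh)^{-1}\}.$$
Clearly $\sup\Omega\le CA$, and Young's convolution inequality gives $\sum_l\Omega(2^{-l})^2\le CA^2$. We may assume $\sup\Omega\le L/2$, since otherwise the claim is trivial.

Fix the coefficients and put $V(t)=\min u_t$. Testing with a minimizer of $u_t$ gives $\Delta_hV(t)\le h\Omega(h)$. Lemma 2.4 therefore yields $\|V'\|_{L^2(0,1)}\le CA$. By the $L^2$ boundedness of the Hardy–Littlewood maximal operator [17, Chapter I], outside a set of $t$ of measure at most $CA^2/L^2$ we have
$$|V(t+h)-V(t)|\le L|h|/2\quad\text{for all }h\in\mathbb R. \tag{4}$$

Suppose (4) holds. Let $\bar x$ minimize $u_t$, and put $\bar s=p(\bar x)+t$. Then $g(\bar s-h)-g(\bar s)\ge V(t-h)-V(t)\ge-L|h|/2$. The bound on $\Delta_{|h|}g$ now gives $g(\bar s+h)-g(\bar s)\le L|h|$ for all $h$. Consequently the $L$-Lipschitz majorant
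$$\hat g(s)=\sup_{s'}\{g(s')-L|s-s'|\}$$
agrees with $g$ at $\bar s$. The function $u+\hat g(p+t)$ lies above $u_t$ and has the same minimum. Hence its sets $S_\eta$ are contained in those of $u_t$.

Put $\varepsilon=\frac12\min_{k\in J}\eta_k$. Choose a finite $\varepsilon$-net, for the uniform norm, in the set of $L$-Lipschitz functions on $[0,1]$ vanishing at $0$. Let $\Gamma$ be its first element within $\varepsilon$ of $\hat g(\cdot+t)-\hat g(t)$. This definition involves neither $u$ nor $p$. When (4) holds, $S_{\eta_k}(u+\Gamma\circ p)\subset S_{2\eta_k}(u_t)$ for all $k\in J$, and (3) completes the proof. □

**Theorem 2.6.** *The compact space $\mathbb X$ has property $(S_\beta)$ in each of the following cases:*

(i) *$\mathbb X$ embeds bi-Lipschitzly into some $\mathbb R^n$, and $I_{2/3}(\beta)<\infty$;*

(ii) *$\mathbb X$ is doubling, and $I_{1/2}(\beta)<\infty$;*

(iii) *$\mathbb X=\Sigma$, and $I_1(\beta)<\infty$.*

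**Proof.** We verify the hypothesis of Lemma 2.3 by the Borel–Cantelli lemma. All the $\xi$'s below are independent and uniform on $[-1,1]$.

(i) Replacing $\beta$ by $\beta(K\,\cdot)$ for a suitable $K$, we may assume that $\mathbb X\subset[0,1]^n$ with the maximum norm. Let $p_1,\dots,p_n$ be the coordinates. Every tie is a $p_i$-tie for some $i$.

With $a_k=\gamma(2^{-k})^{1/3}$, choose $k_1<k_2<\cdots$ such that $\sum_{k\ge k_j}a_k^2\le8^{-j}$. Let $\Gamma_{ij}$ be independent functions given by Lemma 2.5 for $J=[k_j,k_{j+1})$ and $L=2^{-j}$. Put
$$G=\sum_{i=1}^n\sum_{j\ge1}\Gamma_{ij}\circ p_i .$$
The series converges normally in $\mathcal L_{\mathbb X}$ and each term has finitely many realizations, so $G$ is compact. Condition on all terms but one and absorb them into the objective. The probability of a $p_i$-tie at a scale in $[k_j,k_{j+1})$ is then at most $C2^{-j}$, which is summable.

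(ii) We use Assouad's colouring of nets [1]. For $r=2^{-k-4}$, take a maximal $r$-separated set. By the doubling property it splits into classes $E_1,\dots,E_N$, with $N$ independent of $k$, such that distinct points of a class are more than $12r$ apart. Put
$$\phi_{ki}=\min\{1,(2-\mathbf d(\cdot,E_i)/r)_+\}.$$
If $x,y$ satisfy (2) and $\mathbf d(x,E_i)\le r$, then $\mathbf d(y,E_i)\ge3r$, so $\phi_{ki}(x)-\phi_{ki}(y)=1$.

Take $a_k=\gamma(2^{-k})^{1/2}$ and $G=\sum_{k,i}a_k2^{-k}\xi_{ki}\phi_{ki}$. The series converges normally in $\mathcal L_{\mathbb X}$, so $G$ is compact. By Lemma 2.2, a tie at scale $k$ has probability at most $8Na_k$.

(iii) Choose $a_n\downarrow0$ so slowly that $\sum_k\gamma(2^{-k})/a_{k+2}<\infty$. Put $G(\sigma)=\sum_na_n2^{-n}\xi_n\sigma_n$, a random series of the kind used in [3]. Its tail starting at $m$ has Lipschitz constant at most $4a_m$, so $G$ is compact. Two points satisfying (2) differ in digit $k+1$ or $k+2$. A tie at scale $k$ therefore has probability at most $48\gamma(2^{-k})/a_{k+2}$. □

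## 3. Objectives that resist a random perturbation

**Definition 3.1.** The space $\mathbb X$ has property $(N_\beta)$ if, for every random perturbation $G$, compact or not, there is an objective $f$ such that almost surely no local minimizer of $f+G$ is $\beta$-weak sharp.

We shall draw $f$ at random, with a domain coded by $\Sigma$. The coding is as follows. Let $H_0:\Sigma\to\mathbb R$ be continuous, and let $\rho_n>0$ satisfy
$$\sum_n\rho_n<\infty,\qquad K:=\sup_l\sum_{k<l}\rho_l/\rho_k<\infty. \tag{5}$$
Take independent variables $\xi_n$, uniform on $[-1,1]$, and $\kappa_n\in\{-1,0,1\}$. Put $\pi_n=\mathbb P(\kappa_n=0)$. A sequence $\sigma$ is *admissible* if $\sigma_n=\kappa_n$ whenever $\kappa_n\neq0$. We minimize
$$H(\sigma)=H_0(\sigma)+\sum_n\rho_n\xi_n\sigma_n$$
over admissible sequences.

Let $W_n^\pm$ be the minimum of $H(\sigma)-\rho_n\xi_n\sigma_n$ over the sequences with $\sigma_n=\pm1$ that obey all constraints except possibly the $n$-th. Set
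$$D_n=\frac{W_n^+-W_n^-}{2\rho_n}.$$
This variable does not depend on $(\xi_n,\kappa_n)$. When $\kappa_n=0$, the best admissible values with $\sigma_n=1$ and with $\sigma_n=-1$ differ by $2\rho_n|D_n+\xi_n|$. Almost surely all the numbers $D_n+\xi_n$ are nonzero, and then the minimizer $\bar\sigma$ is unique. On the event
$$A_n=\{\kappa_n=0,\ |D_n+\xi_n|\le\varepsilon_n\},$$
some admissible $\sigma$ satisfies
$$\sigma_n\ne\bar\sigma_n,\qquad H(\sigma)-H(\bar\sigma)\le2\varepsilon_n\rho_n. \tag{6}$$

**Lemma 3.2.** *If $0\le\varepsilon_n\le\frac12$, $\sum\pi_n\varepsilon_n=\infty$ and $\sum\varepsilon_n\mathbb P(|D_n|>\frac12)<\infty$, then almost surely infinitely many $A_n$ occur.*

**Proof.** With $q_n=\pi_n\varepsilon_n$ we have
$$q_n-\varepsilon_n\mathbb P(|D_n|>\tfrac12)\le\mathbb P(A_n)\le q_n .$$
For $k<l$, let $D_k'$ be $D_k$ computed with $\kappa_l=\xi_l=0$. On $A_l$ we have $|D_k-D_k'|\le\rho_l/\rho_k$. So $A_k\cap A_l$ lies in the intersection of $A_l$ with
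$$\{\kappa_k=0,\ |D_k'+\xi_k|\le\varepsilon_k+\rho_l/\rho_k\}.$$
This last event does not depend on $(\xi_l,\kappa_l)$. Integrating first over that pair gives $\mathbb P(A_k\cap A_l)\le q_l(q_k+\rho_l/\rho_k)$.

Let $T_m=\sum_{n\le m}1_{A_n}$ and $\Lambda_m=\sum_{n\le m}q_n$. We obtain $\mathbb ET_m\ge\Lambda_m-O(1)$ and $\mathbb ET_m^2\le\Lambda_m^2+(1+2K)\Lambda_m$. Hence $\mathbb E(T_m-\Lambda_m)^2=O(\Lambda_m)$. Thus $T_m\to\infty$ in probability, and almost surely by monotonicity. □

A *model* on $\mathbb X$ consists of:

- a continuous map $(t,\sigma)\mapsto x_t(\sigma)$ from $[0,1]\times\Sigma$ to $\mathbb X$, with $x_t$ injective for almost every $t$;
- a continuous function $Q$ on $\Sigma$, and numbers $\rho_n$ satisfying (5);
- laws for the $\kappa_n$ and numbers $\varepsilon_n\in[0,\frac12]$, both allowed to be Borel functions of $t$.

We draw $t$ uniformly and then draw $(\xi,\kappa)$ as above. Put
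$$\ell_n=\min\{\mathbf d(x_t(\sigma),x_t(\sigma')):\sigma_n\ne\sigma_n'\}.$$
Given $g\in\mathcal L_{\mathbb X}$ and a word $w\in\{-1,1\}^N$, $N\ge0$, the *problem $(g,w)$* is the minimization above with $H_0=Q+g\circ x_t$ and with $\kappa_n$ replaced by $w_n$ for $n\le N$.

**Lemma 3.3.** *Suppose that a model on $\mathbb X$ satisfies:*

(a) *for almost every $t$, $\sum\pi_n\varepsilon_n=\infty$ and $\varepsilon_n\rho_n=o(\beta(\ell_n))$;*

(b) *in every problem $(g,w)$, $\sum_n\mathbb E\big[\varepsilon_n1_{\{|D_n|>1/2\}}\big]<\infty$, the expectation including $t$.*

*Then $(N_\beta)$ holds.*

**Proof.** Define $F(x_t(\sigma))=Q(\sigma)+\sum\rho_n\xi_n\sigma_n$ for admissible $\sigma$, and $F=+\infty$ elsewhere. Almost surely $F$ is continuous on its nonempty compact domain, so it is an objective.

Fix $g$ and apply Lemma 3.2 for almost every $t$. Almost surely, in each of the countably many problems $(g,w)$, all $D_n+\xi_n$ are nonzero and infinitely many $A_n$ occur. Call this event $\mathcal E$.

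On $\mathcal E$, let $\bar x=x_t(\bar\sigma)$ be a local minimizer of $F+g$. If $w$ is a long enough initial segment of $\bar\sigma$, then $\bar\sigma$ solves the problem $(g,w)$ and is its only solution. Since $x_t$ is a homeomorphism onto its image, $\bar x$ is a strict local minimizer. The sequences supplied by (6) converge to $\bar\sigma$, by uniqueness and compactness. Their images are at distance at least $\ell_n$ from $\bar x$, with excess value $o(\beta(\ell_n))$. So $\bar x$ is not $\beta$-sharp, and hence not $\beta$-weak sharp.

The $W_n^\pm$ are continuous in $(g,t,\xi,\kappa)$ for the uniform norm on $g$. Thus $\mathcal E$ is jointly Borel. Given a random perturbation $G$, draw $(t,\xi,\kappa)$ independently of it. By Fubini's theorem, almost every realization of $F$ is a suitable $f$. □

On an arc, near ties arise only if the slope of the objective nearly cancels the unknown slope of the perturbation. In the next proof the odd digits track that slope by sign updates, as in stochastic approximation [16]. The even digits create the ties.

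**Theorem 3.4.** *If $\mathbb X$ contains a bi-Lipschitz image of a nondegenerate interval and $I_{2/3}(\beta)=\infty$, then $\mathbb X$ has property $(N_\beta)$.*

**Proof.** *Step 1: the model.* Let $c:[-1,2]\to\mathbb X$ be Lipschitz, with $\mathbf d(c(s),c(s'))\ge\nu|s-s'|$ for some $\nu>0$. Put $r_n=4^{-n}$. Since $I_{2/3}(\beta)=\infty$, there is a nonincreasing sequence $b_n\in(0,1]$ with
$$b_{2j-1}=b_{2j},\qquad\sum b_n^2=\infty,\qquad b_{2j}^3=o(\gamma(\nu r_{2j})).$$
Indeed, multiply $\min\{1,\gamma(\nu r_{2j})^{1/3}\}$ by a sequence decreasing slowly to $0$. Define
$$x_t(\sigma)=c\Big(t+\sum_nr_n\sigma_n\Big),\qquad s_n(\sigma)=\sum_{l<n,\ l\text{ odd}}b_l\sigma_l,\qquad Q(\sigma)=\sum_nr_n\sigma_ns_n(\sigma).$$
For odd $n$, take $\kappa_n=0$, $\rho_n=r_nb_n$ and $\varepsilon_n=0$. For even $n$, take $\kappa_n$ uniform on $\{-1,0,1\}$, $\rho_n=12r_nb_n$ and $\varepsilon_n=b_n^2/2$.

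Then (5) holds and $\ell_n\ge\nu r_n$, so condition (a) of Lemma 3.3 holds. To prove (b), fix a problem $(g,w)$ with $w$ of length $N$, and put $L=\operatorname{Lip}(g\circ c)$. The formulas make sense for $t\in[-\frac12,\frac32]$, and we display the dependence on $t$. The optimal value $V(t)$ is $L$-Lipschitz. Let $n_0$ be the first odd integer greater than $N$.

*Step 2: oscillation of the value function.* For $t\in[0,1]$ put
$$m_n^\pm=\pm\frac{V(t\pm2r_n)-V(t)}{2r_n},\qquad\alpha_n=\operatorname{diam}\{m_l^+,m_l^-:n\le l\le n+2\}.$$
Extend $V'$ by zero. Then $m_l^\pm$ is obtained from $V'$ by the Fourier multiplier $\mu(\pm2r_l\zeta)$, where $\mu(z)=(e^{iz}-1)/(iz)$. Any two multipliers involved in $\alpha_n$ differ by at most $C\min\{r_n|\zeta|,(r_n|\zeta|)^{-1}\}$. The squares of these bounds have a bounded sum over $n$. Plancherel's theorem gives, for every $(\xi,\kappa)$,
$$\int_0^1\sum_n\alpha_n^2\,dt\le CL^2. \tag{7}$$

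*Step 3: tracking the slope.* Let $\bar\sigma$ be the minimizer at $t$, and write $s_n=s_n(\bar\sigma)$. Let $n\ge n_0$ be odd. Flip the digit $\bar\sigma_n$ and replace $t$ by $t+2\bar\sigma_nr_n$. The new sequence is admissible and the point of $\mathbb X$ is unchanged. The change in $H$ is therefore
$$-2\bar\sigma_n\Big(r_ns_n+r_nb_n\xi_n+b_n\sum_{l>n}r_l\bar\sigma_l\Big)\le-2r_n\bar\sigma_ns_n+\tfrac83r_nb_n .$$
It follows that $\bar\sigma_n(m_n^{\bar\sigma_n}+s_n)\le\frac43b_n$. The error $e_n=m_n^++s_n$ thus satisfies
$$\bar\sigma_ne_n\le\tfrac43b_n+\alpha_n,\qquad|e_{n+2}-e_n-b_n\bar\sigma_n|\le\alpha_n. \tag{8}$$

Call $n$ *rough* if $\alpha_n>b_n/2$. By (8), there are three cases.

- If $n$ is rough, then $|e_{n+2}|\le|e_n|+3\alpha_n$.
- If $n$ is not rough and $|e_n|\le2b_n$, then $|e_{n+2}|\le\frac72b_n$.
- If $n$ is not rough and $|e_n|>2b_n$, then $\bar\sigma_n$ and $e_n$ have opposite signs, so $|e_{n+2}|\le|e_n|-b_n/2$.

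Put $\Phi_n=b_n(|e_n|-\frac72b_n)_+$. Using $b_{n+2}\le b_n\le1$, we get in all cases
$$\Phi_{n+2}\le\Phi_n+\tfrac72(b_n-b_{n+2})+6\alpha_n^2-\tfrac12b_n^2\,1_{\{n\text{ not rough},\ |e_n|>4b_n\}}.$$
Moreover $\Phi_{n_0}\le L+n_0$, and $b_n^2\le4\alpha_n^2$ for rough $n$. Let $B_n$ be the event that $n$ is rough or $|e_n|>4b_n$. Summing the last inequality and using (7), we obtain
$$\sum_{n\ge n_0,\ n\text{ odd}}b_n^2\,\mathbb P(B_n)<\infty. \tag{9}$$
For even $k>n_0$, outside $B_{k-1}$ we have
$$|m_k^\pm+s_k|\le|e_{k-1}|+\alpha_{k-1}+b_{k-1}\le6b_k. \tag{10}$$

*Step 4: comparing the two branches.* Let $k>n_0$ be even. Suppose that $\kappa_k=1$ and that $B_{k-1}$ does not occur. Then $V-W_k^+$ is constant in $t$, so
$$W_k^+(t+2r_k)=W_k^+(t)+2r_km_k^+.$$
Even digits do not enter any $s_l$. Flipping $\bar\sigma_k$ and translating $t$ therefore gives
$$W_k^-(t+2r_k)\le W_k^+(t)-2r_ks_k.$$
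By (10), $D_k(t+2r_k)\ge-\frac12$. Symmetrically, if $\kappa_k=-1$ and $B_{k-1}$ does not occur, then $D_k(t-2r_k)\le\frac12$.

The function $D_k(\cdot)$, the variable $t$ and the variable $\kappa_k$ are independent. Each of the events $\{D_k(t+2r_k)<-\frac12\}$ and $\{D_k(t-2r_k)>\frac12\}$ thus has probability at most $3\mathbb P(B_{k-1})$. Translating the uniform variable $t$ by $2r_k$ changes a probability by at most $2r_k$. Hence
$$\mathbb P(|D_k(t)|>\tfrac12)\le6\,\mathbb P(B_{k-1})+4r_k.$$
Together with (9), this proves (b). □

We turn to a variant of Laakso's construction [13]. From now on $r_n=2^{-n}$. Put $Z_n=r_n(\mathbb Z+\frac12)$ and $\psi_n=\operatorname{dist}(\cdot,Z_n)$. Let $\mathbb L\subset\ell_\infty$ be the compact set of all points
$$x_t(\sigma)=(t,\sigma_1\psi_1(t),\sigma_2\psi_2(t),\dots),\qquad t\in[0,1],\ \sigma\in\Sigma. \tag{11}$$
Each curve $t\mapsto x_t(\sigma)$ is isometric.

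The space $\mathbb L$ is doubling. Indeed, in the ball of radius $R$ about $x_t(\sigma)$, the digit $n$ can vary only if $\psi_n(t)\le R$. Since $\operatorname{dist}(Z_n,Z_l)\ge r_l/2$ for $n<l$, this happens for at most one $n$ with $r_n>4R$. The digits with $r_n\le R/4$ move a point by at most $R/4$. Fixing at most five digits, and confining the first coordinate to one of eight intervals, covers the ball by sets of diameter at most $R/4$.

**Theorem 3.5.** (i) *If $I_{1/2}(\beta)=\infty$, then $\mathbb L$ has property $(N_\beta)$.*

(ii) *If $I_1(\beta)=\infty$, then $\Sigma$ has property $(N_\beta)$.*

**Proof.** (i) Choose a nonincreasing sequence $b_n\in(0,\frac12]$ with $\sum b_n=\infty$ and $b_n^2=o(\gamma(r_n/2))$. Use the map (11), which is injective in $\sigma$ for nondyadic $t$. Take $Q=0$, $\rho_n=r_nb_n$ and
$$\pi_n(t)=\tfrac12+\tfrac12\operatorname{frac}\big(t/r_n-\tfrac12\big),\qquad\mathbb P(\kappa_n=\pm1\mid t)=\tfrac12(1-\pi_n(t)).$$
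Thus $\pi_n$ has slope $1/(2r_n)$ and jumps only on $Z_n$. Let $\varepsilon_n=b_n$ if $\psi_n(t)\ge r_n/4$, and $\varepsilon_n=0$ otherwise.

Up to a null set, $\psi_n(t)\ge r_n/4$ means that the binary digits of $t$ in places $n+1$ and $n+2$ agree. These events are independent and have probability $\frac12$. So $\sum\pi_n\varepsilon_n=\infty$ almost surely. Since $\ell_n=2\psi_n(t)$, condition (a) of Lemma 3.3 holds.

Fix a problem $(g,w)$ with $w$ of length $N$, and put $L=\operatorname{Lip}g$. For $M>N$, truncate it by setting $\kappa_n=1$ and $\xi_n=0$ for $n>M$. Denote the resulting variables by $D_n^M$. The truncation changes $W_n^\pm$, $n\le M$, by at most $(L+1)r_M$, so $D_n^M\to D_n$ as $M\to\infty$.

Let $v(t,\pi_{N+1},\dots,\pi_M)$ be the expected minimum of the truncated problem, with the $\pi_n$ regarded as free parameters. It is $L$-Lipschitz in $t$ and affine in each $\pi_n$. From $\min\{a,b\}=\frac12(a+b)-\frac12|a-b|$ we get
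$$\frac{\partial v}{\partial\pi_n}=-\rho_n\,\mathbb E|D_n^M+\xi_n|=-\rho_n\Big(\tfrac12+\mathbb E\chi(D_n^M)\Big).$$
Here expectations are taken at fixed $t$, and $\chi(D)$ equals $D^2/2$ for $|D|\le1$ and $|D|-\frac12$ otherwise. Consider
$$U(t)=v\big(t,\pi_{N+1}(t),\dots,\pi_M(t)\big)+\tfrac12\sum_{N<n\le M}\rho_n\pi_n(t).$$
At a point of $Z_n$ only $\pi_n$ jumps. There $D_n^M=0$, because flipping the digit $n$ does not move the point. The jumps of the two terms of $U$ therefore cancel, and $U$ is Lipschitz. Almost everywhere,
$$U'(t)\le L-\tfrac12\sum_{N<n\le M}b_n\,\mathbb E\chi(D_n^M).$$
Also $|U|\le\|g\|_\infty+1$. Integrate over $[0,1]$ and let $M\to\infty$. Fatou's lemma gives
$$\sum_{n>N}b_n\int_0^1\mathbb E\chi(D_n)\,dt\le2L+4\|g\|_\infty+4.$$
Since $\chi(D)\ge\frac18$ for $|D|>\frac12$, condition (b) follows.

(ii) Choose $b_n\uparrow\infty$ with $b_{n+1}\le\frac32b_n$ and $\sum\gamma(r_n)/b_n^2=\infty$. Take
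$$x_t(\sigma)=\sigma,\quad Q=0,\quad\kappa_n=0,\quad\rho_n=r_nb_n,\quad\varepsilon_n=\min\{\tfrac12,\gamma(r_n)/b_n^2\}.$$
Then (5) and (a) hold, with $\ell_n=r_n$. Flipping one digit shows that $|D_n|\le\operatorname{Lip}g/(2b_n)$. This is at most $\frac12$ for large $n$, which gives (b). □

Let $\mathcal S_\beta$ be the set of $u\in\mathcal L_{\mathbb X}$ for which (1) holds on all of $\mathbb X$, for some $\bar x$ and some $\tau>0$. By compactness, it is an $F_\sigma$ set.

**Corollary 3.6.** *Let $\theta=\frac23$ if the compact space $\mathbb X$ embeds bi-Lipschitzly into some $\mathbb R^n$ and contains a bi-Lipschitz arc. Let $\theta=\frac12$ if $\mathbb X=\mathbb L$, and $\theta=1$ if $\mathbb X=\Sigma$. In each case the following are equivalent:*

(i) *$I_\theta(\beta)<\infty$;*

(ii) *$(S_\beta)$ holds;*

(iii) *$\mathcal S_\beta$ is prevalent in $\mathcal L_{\mathbb X}$;*

(iv) *$(N_\beta)$ fails.*

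**Proof.** Theorem 2.6 gives (i)⇒(ii). By compactness, a unique global minimizer satisfying (1) satisfies it on all of $\mathbb X$ with a smaller $\tau$. This gives (ii)⇒(iii). Theorems 3.4 and 3.5 give (iv)⇒(i).

It remains to show that $(N_\beta)$ excludes (iii). Let $G$ be a compact random perturbation, so that $\operatorname{Lip}G\le L$ for some $L$. Take $f$ from $(N_\beta)$ and set
$$f_L(x)=\min_z\{f(z)+L\,\mathbf d(x,z)\}.$$
Then $f_L\in\mathcal L_{\mathbb X}$ and $\min(f+G)\le f_L+G\le f+G$. Hence every global minimizer of $f+G$ minimizes $f_L+G$, with the same value. If $f_L+G\in\mathcal S_\beta$, that point is a $\beta$-sharp minimizer of $f+G$. Therefore $\mathbb P(f_L+G\in\mathcal S_\beta)=0$. □

## 4. Concluding remarks and perspectives

For a cube, or a compact connected Riemannian manifold of positive dimension, category and measure give different answers. An open dense set of Lipschitz functions has a minimizer with linear growth. Growth of order $t/\log^p(1/t)$ is prevalent exactly when $p>3/2$, whatever the dimension.

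The sharpness constants and neighbourhoods in Theorem 2.6 depend on the perturbation. We do not claim the uniformity over a ball of perturbations that is required of the sharp stable minimizers in [15].

For a compact doubling space containing a bi-Lipschitz arc, we have shown that $I_{1/2}(\beta)<\infty$ is sufficient for $(S_\beta)$, that $I_{2/3}(\beta)<\infty$ is necessary, and that both extremes occur as exact conditions. We leave open which geometric properties determine the exact condition between them. A closed ball in the Heisenberg group is a natural first case.
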